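\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H.\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sd}{\mathsf d}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sR}{\mathsf R}
\newcommand{\sk}{\mathsf k}
\newcommand{\sr}{\mathsf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}

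\title{Weak order two for the long time simulation of mean-field Langevin equations, uniformly in the number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider the Leimkuhler--Matthews (non-Markovian Euler) discretization, with step $h$, of the $N$-particle approximation of a mean-field Langevin equation. Chen, dos Reis, Stockinger and Wilde bounded its weak error at time $T$ by $K(he^{-\lambda_0T}+h^{3/2})$, uniformly in $N$, for convex potentials with a small interaction in dimension one. For the same test functions we prove the bound $K(he^{-\lambda_0T}+h^{2})$, and we show that the exponent $2$ is optimal.

The bound holds in every dimension and requires neither convexity nor a small interaction. We assume that the potentials are dissipative with bounded derivatives of orders two to seven, that the initial law has sufficiently many moments, and that the McKean--Vlasov flow has a globally exponentially stable equilibrium. The last condition follows from a log-Sobolev inequality that is uniform in $N$. When all higher derivatives of the potentials are bounded and all initial moments are finite, we also expand the error to every order in $h$, uniformly in $N$ and $T$, and prove the second order bound for the joint density of any fixed number of particles at times $T\ge1$.

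\section{Introduction}

Let $U,V:\R^d\to\R$ be a confining and an interaction potential, and let $\sigma>0$. The mean-field Langevin (MFL) equation is the McKean--Vlasov equation
\begin{equation}\label{eq:MV}
X_t=\xi-\int_0^t\big(\nabla U(X_s)+\nabla V*\mu_s(X_s)\big)\dd s+\sigma W_t,\qquad \mu_t=\operatorname{Law}(X_t).
\end{equation}
To sample its equilibrium $\mu^*$, one usually simulates the interacting particle system (IPS)
\begin{equation}\label{eq:IPS}
X^{i,N}_t=\xi^i+\int_0^tB_i(X^N_s)\dd s+\sigma W^i_t,\qquad
B_i(x)=-\nabla U(x_i)-\frac1N\sum_{j=1}^N\nabla V(x_i-x_j),
\end{equation}
where $(\xi^i,W^i)$, $1\le i\le N$, are independent copies of $(\xi,W)$. Since $N$ must be large, one needs estimates of the time discretization error that do not deteriorate with $N$.

\paragraph{Motivation: the non-Markovian Euler scheme.}
Leimkuhler and Matthews \cite{LM} proposed to average two consecutive Brownian increments in the Euler scheme. For \eqref{eq:IPS} this gives, with $t_m=mh$,
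\begin{equation}\label{eq:LM}
X^{N,h}_{t_{m+1}}=X^{N,h}_{t_m}+hB(X^{N,h}_{t_m})+\frac\sigma2(\Delta W_m+\Delta W_{m+1}),\qquad X^{N,h}_0=X^N_0,
\end{equation}
where $\Delta W_m=(W^i_{t_m}-W^i_{t_{m-1}})_{i\le N}$ and $\Delta W_0=0$. For $T=Mh$ and a function $g$ on $(\R^d)^N$, put
\[
\Err(g;h,T)=\E\, g(X^{N,h}_T)-\E\, g(X^N_T).
\]
In a fixed dimension, Leimkuhler, Matthews and Tretyakov \cite{LMT} showed that the coefficient of $h$ in this error decays exponentially in $T$. The scheme therefore has order two at equilibrium, at the cost of the Euler scheme. Vilmart \cite{Vi} explained this by writing it as a postprocessed integrator. These results do not control the dependence on $N$.

Chen, dos Reis, Stockinger and Wilde \cite[Theorem 3.3]{CRSW} proved
\begin{equation}\label{eq:old}
|\Err(g;h,T)|\le K\big(he^{-\lambda_0T}+h^{3/2}\big)
\end{equation}
with $K,\lambda_0$ independent of $N,h,T$. They assume that $d=1$, that $U''\ge\lambda>0$ and $0\le V''\le\lambda/7$, that $U,V$ have bounded derivatives of orders two to seven, that $\xi\in L^{10}$, and that $g$ has six derivatives with mean-field scaling. They leave open the missing half order, the case $d>1$, and the extension to densities. We know of no later improvement of \eqref{eq:old}.

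\paragraph{Convergence results for the MFL class.}
We keep the smoothness assumptions of \cite{CRSW} and prove
\begin{equation}\label{eq:new}
|\Err(g;h,T)|\le K\big(he^{-\lambda_0T}+h^{2}\big)
\end{equation}
for $h\le h_0$, with $K,\lambda_0,h_0$ independent of $N$ and $T$, in every dimension $d$. In more detail:
\begin{itemize}
\item[(i)] If $U$ is strongly convex and $V$ is convex, \eqref{eq:new} holds for $\xi\in L^4$, whatever the size of the interaction (Theorem \ref{thm:main}).
\item[(ii)] Convexity can be replaced by dissipativity at infinity together with global exponential stability of $\mu^*$ for the limit equation \eqref{eq:MV}, provided $\xi$ has sufficiently many moments (Theorem \ref{thm:main}). The stability holds whenever the Gibbs measures of \eqref{eq:IPS} satisfy a log-Sobolev inequality uniformly in $N$.
\item[(iii)] Suppose in addition that all derivatives of $U,V$ of order at least two are bounded and that $\xi$ has all moments. Then the error has an expansion to every order in $h$, uniformly in $N$ and $T$ (Theorem \ref{thm:all}). Moreover, for $T\ge1$ the bound \eqref{eq:new} holds for the joint density of any fixed number of particles, hence in total variation (Theorem \ref{thm:dens}).
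\item[(iv)] Neither power of $h$ in \eqref{eq:new} can be improved, even under the assumptions of \cite{CRSW} (Section \ref{sec:sharp}).
\end{itemize}

\paragraph{Methodology and existing literature.}
Like \cite{LMT,CRSW}, we follow the method of Talay and Tubaro \cite{TT}. The cancellation of the first order term is that of \cite{LMT}. Measuring a derivative by the number of distinct particles that it involves is taken from \cite{CRSW}, which builds on \cite{HHT}. The main new estimate is Theorem \ref{thm:decay}, which gives pointwise exponential decay of all these derivatives for the Kolmogorov equation of the IPS. In \cite{CRSW} the decay is obtained only in expectation. We work in weighted spaces that are stable under the operators occurring in the error, so the estimate can be applied again to the leading error term. This recovers the half order.

Without convexity, the variation processes need not decay along trajectories. We prove instead that, over one long time interval, the semigroup contracts the derivatives of highest order up to terms of lower order. Near equilibrium, finitely many particles are decoupled from the others by a partial Girsanov transform, a device also used in \cite{JTT}. Their response to a perturbation solves a Volterra equation of the kind studied by Cormier \cite{Co} (see also \cite{CC}). The forcing of this equation is random, and we average it out by exchangeability. Far from equilibrium we use a Lyapunov weight, in the spirit of \cite{HM}. The passage to densities is an interpolation argument related to \cite{BCP}; the classical result for the Euler scheme is \cite{BT}.

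Among recent works, \cite{YWLK1,YWLK2} obtain second order discretization errors for stochastic gradient versions of \eqref{eq:LM} with non-convex potentials in a fixed dimension. The paper \cite{CCNW} treats strongly convex $C^2$ potentials with weak or sparse interactions. For weak interactions it gives a Wasserstein bias of order $\sqrt{h\log(2Nd)}$ for the marginals of \eqref{eq:LM}. Entropy bounds for a second order kinetic mean-field sampler are proved in \cite{MS}. For uniform in time weak errors with respect to $N$ we refer to \cite{DT,BD}.

\paragraph{Gaps and further questions.}
In the non-convex case the proof uses compactness, and we do not compute the constants or the number of moments required of $\xi$. All constants may depend on $d$. Potentials with unbounded Hessian and models with several equilibria are not covered.

\paragraph{Paper organization.}
Section \ref{sec:frame} gives the assumptions and Section \ref{sec:main} the results. Section \ref{sec:var} studies the variation processes, and Section \ref{sec:decay} the Kolmogorov equation. The results are proved in Section \ref{sec:proof} and shown to be sharp in Section \ref{sec:sharp}. The appendix proves the preliminary statements.

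\section{Framework and numerical scheme}\label{sec:frame}

\subsection{Notation and spaces}
A dilation of space preserves the form of the scheme and all assumptions below, so from now on $\sigma=\sqrt2$. For $x\in(\R^d)^N$ let
\[
|x|_q=\Big(\frac1N\sum_{i=1}^N|x_i|^q\Big)^{1/q},\qquad \mu_x=\frac1N\sum_{i=1}^N\delta_{x_i}.
\]
Multilinear maps carry the operator norm, path spaces the supremum norm, and $\cW_q$ is the Wasserstein distance. A function on $(\R^d)^N$ is \emph{symmetric} if it is invariant under permutations of the particles.

We write $X_t=X_t(x)=(X^i_t)_{i\le N}$ for the solution of \eqref{eq:IPS} started from a deterministic point $x$. Its semigroup is $P_tf(x)=\E f(X_t(x))$, and its generator is $L=\Delta+B\cdot\nabla$. Its Gibbs measure
\[
\pi=\pi^N\propto\exp\Big(-\sum_iU(x_i)-\frac1{2N}\sum_{i,j}V(x_i-x_j)\Big)
\]
satisfies $\nabla\log\pi=B$. Constants $K$ may change from line to line. Unless stated otherwise they do not depend on $N$, $h$, the time, the starting point or the test function. A constant $K_\tau$ may depend on a fixed horizon $\tau$.

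\subsection{Theoretical framework and preliminary results}

\begin{assumption}[of order $n\ge2$]\label{H1}
The potentials $U,V$ are $C^{n+1}$, with bounded derivatives of orders $2,\dots,n+1$, and $V$ is even. There are $\lambda_U>\lambda_V\ge0$ and $K_0\ge0$ such that, for all $y,z\in\R^d$,
\begin{align*}
\langle\nabla U(y)-\nabla U(z),y-z\rangle&\ge\lambda_U|y-z|^2-K_0,\\
\langle\nabla V(y)-\nabla V(z),y-z\rangle&\ge-\lambda_V|y-z|^2-K_0.
\end{align*}
\end{assumption}

Put $\lambda=\lambda_U-\lambda_V$. We speak of the \emph{convex case} when $K_0=0$, that is, when $\nabla^2U\ge\lambda_UI$ and $\nabla^2V\ge-\lambda_VI$. It contains the setting of \cite{CRSW}.

\begin{assumption}\label{H2}
There are $\mu^*\in\mathcal P_2(\R^d)$ and $C_*,\lambda_*>0$ such that the solutions of \eqref{eq:MV} satisfy
\[
\cW_2(\mu_t,\mu^*)\le C_*e^{-\lambda_*t}\,\cW_2(\mu_0,\mu^*)\qquad\text{for all }t\ge0,\ \mu_0\in\mathcal P_2(\R^d).
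\]
\end{assumption}

The following facts are essentially classical. We prove them in Appendix \ref{app}; for the third, compare \cite{DGPS}.

\begin{proposition}\label{prop:basic}
Let Assumption \ref{H1} hold.
\begin{itemize}
\item[(1)] There are $\kappa>0$ and random variables $\Xi^i_t\ge0$, whose moments of each order are bounded uniformly in $N,i,t,x$, such that
\begin{equation}\label{eq:mom}
|X^i_t(x)|\le Ke^{-\kappa t}(|x_i|+|x|_2)+\Xi^i_t.
\end{equation}
Moreover, $\sup_N\pi^N(|x_1|^q)<\infty$ for every $q\ge1$.
\item[(2)] Let $\tau>0$, $N\to\infty$ and $\cW_2(\mu_{x^N},\mu_0)\to0$. The empirical measure of the paths $X^i(x^N)$ on $[0,\tau]$ converges in probability, for $\cW_2$, to the law of the solution of \eqref{eq:MV} with initial law $\mu_0$.
\item[(3)] Assumption \ref{H2} holds if the measures $\pi^N$ satisfy a log-Sobolev inequality with one constant for all large $N$. In particular it holds in the convex case.
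\end{itemize}
\end{proposition}

\begin{example}
Let $U(y)=|y|^2/2+U_0(y)$, where $U_0$ and its derivatives are bounded, so that $U$ may have many deep wells. Let $V(y)=Ae^{-|y|^2}$ with any $A>0$. Assumption \ref{H1} holds. As $V$ is bounded and positive definite, \cite[Theorem 1]{Wa} gives a uniform log-Sobolev inequality; its one-particle hypotheses follow by bounded perturbation of a Gaussian. Hence Assumption \ref{H2} holds. Other criteria for uniform log-Sobolev inequalities are given in \cite{CNZ,BBD}.
\end{example}

We use the following consequence of Eberle's theorem \cite{Eb}. Let $b$ be a Lipschitz vector field on a Euclidean space, with $\langle b(y)-b(z),y-z\rangle\le-c_1|y-z|^2+c_2$ for some $c_1>0$. Then the laws of any two solutions of $\mathrm dY=b(Y)\dd t+\sigma\dd W$ satisfy
\begin{equation}\label{eq:Eb}
\cW_1(\nu_t,\nu'_t)\le C_be^{-c_bt}\,\cW_1(\nu_0,\nu_0'),\qquad c_b>0.
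\end{equation}
Under Assumptions \ref{H1} and \ref{H2} this applies to the \emph{frozen drift} $b_*=-\nabla U-\nabla V*\mu^*$ on $\R^d$. Let $Y^y$ be the corresponding diffusion started from $y$, and $P_t^*$ its semigroup. Then
\begin{equation}\label{eq:frozen}
|\nabla P^*_t\varphi|_\infty\le Ke^{-ct}|\nabla\varphi|_\infty,\qquad c>0.
\end{equation}
The law $\mu^*$ is stationary for \eqref{eq:MV}, so it is the invariant law of $P^*$. Thus $\mu^*\propto e^{-U-V*\mu^*}$ has full support and all moments. We write $Y^*$ for the stationary frozen diffusion and put
\[
\sd(x)=\cW_2(\mu_x,\mu^*).
\]

\subsection{The non-Markovian Euler scheme}
As in \cite{LMT,Vi}, let $\hat X_m=X^{N,h}_{t_m}-\frac\sigma2\Delta W_m$. Then $\hat X_1=X_0^N+hB(X_0^N)$, the variable $\hat X_m$ is independent of $\Delta W_m$, and $(\hat X_m)_{m\ge1}$ is a Markov chain with transition operator
\[
Q_hf(x)=\E f\big(x+\sigma W_h+hB(x+\tfrac\sigma2W_h)\big).
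\]
Here $W=(W^i)_{i\le N}$. With $G_hf(x)=\E f(x+\frac\sigma2W_h)$ we have
\begin{equation}\label{eq:post}
\E\, g(X^{N,h}_{t_M})=\E\, G_hg(\hat X_M),\qquad M\ge1.
\end{equation}

\begin{proposition}\label{prop:scheme}
Under Assumption \ref{H1} there is $h_0\in(0,1]$, independent of $N$, such that for every $q\ge2$,
\[
\E|X^{i,N,h}_{t_m}|^q+\E|\hat X^i_m|^q\le K(1+\E|\xi|^q)\qquad\text{for all }h\le h_0,\ i\le N,\ m\ge0.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app}.\end{proof}

\section{The weak error expansion}\label{sec:main}

\begin{definition}
Let $\Pi_k=\{1,\dots,N\}^k$. For $\gamma\in\Pi_k$ write $|\gamma|=k$, let $\#\gamma$ be the number of distinct entries of $\gamma$, and let $\partial_\gamma f=\nabla_{x_{\gamma_1}}\cdots\nabla_{x_{\gamma_k}}f$, a $k$-linear form on $\R^d$. Concatenation is written $(\ell,\gamma)$, and $\ell\setminus\gamma$ is the set of entries of $\ell$ that do not occur in $\gamma$. For integers $p,k,n\ge0$ put
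\[
w_{p,\gamma}(x)=\Big(1+|x|_{p\vee2}+\max_{i\in\gamma}|x_i|\Big)^p,\qquad w_p(x)=(1+|x|_{p\vee2})^p,
\]
with $w_{p,\gamma}=w_p$ for the empty tuple, and
\[
[f]_{k,p}=\max_{\gamma\in\Pi_k}\sup_x\frac{N^{\#\gamma}|\partial_\gamma f(x)|}{w_{p,\gamma}(x)},\qquad
\|f\|_{n,p}=\sum_{k=1}^n[f]_{k,p},\qquad \|f\|^+_{n,p}=[f]_{0,p}+\|f\|_{n,p}.
\]
\end{definition}

\begin{example}\label{ex:test}
The test functions of \cite{CRSW} have $\|g\|_{6,0}$ bounded in $N$. Next, let $\varphi$ be a function on $(\R^d)^k$ whose derivatives of orders $1,\dots,n$ are bounded by $(1+|y|)^p$. Let $g$ be the average of $\varphi(x_{i_1},\dots,x_{i_k})$ over all $k$-tuples, or over all $k$-tuples of distinct indices. Only tuples containing every entry of $\gamma$ contribute to $\partial_\gamma g$, so $\|g\|_{n,p}\le K$.
\end{example}

\begin{theorem}\label{thm:main}
Let Assumption \ref{H1} of order $6$ and Assumption \ref{H2} hold, and let $p\ge0$. There are $q<\infty$ and $\lambda_0>0$ with the following property. If $\xi\in L^q$, then for all $N,M\ge1$, $h\le h_0$, $T=Mh$ and $g\in C^6$ with $\|g\|_{6,p}<\infty$,
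\[
\big|\Err(g;h,T)-hC_1(T)\big|\le K\|g\|_{6,p}\,h^2,\qquad |C_1(T)|\le K\|g\|_{6,p}\,e^{-\lambda_0T}.
\]
Here $C_1(T)$ does not depend on $h$, and $K$ does not depend on $N,h,T,g$. In the convex case one can take $q=p+4$ and any $\lambda_0\in(0,\lambda)$.
\end{theorem}

\begin{corollary}\label{cor:total}
Under the assumptions of Theorem \ref{thm:main} with $p=0$, let $\varphi\in C^6(\R^d)$ have bounded derivatives of orders $1,\dots,6$. Then, with $K$ depending on $\varphi$,
\[
\big|\E\,\varphi(X^{1,N,h}_T)-\mu^*(\varphi)\big|\le K\big(e^{-\lambda_0T}+h^2+N^{-1}\big).
\]
\end{corollary}

\begin{theorem}\label{thm:all}
Let Assumption \ref{H1} hold for every order, let Assumption \ref{H2} hold, and let $\xi$ have all moments. For all $r\ge1$ and $p\ge0$ there are $n,K$ and $\lambda_0>0$ such that, for all $N,M\ge1$, $h\le h_0$, $T=Mh$ and $g\in C^n$ with $\|g\|_{n,p}<\infty$,
\[
\Big|\Err(g;h,T)-\sum_{j=1}^rh^jC_j(T)\Big|\le K\|g\|_{n,p}\,h^{r+1}.
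\]
The coefficients are linear in $g$ and independent of $h$. They satisfy $C_1(\infty)=0$ and
\[
|C_j(T)|\le K\|g\|_{n,p},\qquad |C_j(T)-C_j(\infty)|\le K\|g\|_{n,p}e^{-\lambda_0T}.
\]
\end{theorem}

Under these assumptions, Richardson extrapolation therefore reaches any order, uniformly in $N$ and $T$.

\begin{theorem}\label{thm:dens}
Make the assumptions of Theorem \ref{thm:all} and fix $k\ge1$. There is $h_1>0$ such that, for $N\ge k$, $h\le h_1$ and $T=Mh\ge1$, the first $k$ particles of $X_T^{N,h}$ and of $X^N_T$ have smooth joint densities $\mathsf p^{N,h}_T$ and $\mathsf p^N_T$. For all integers $a,j\ge0$ there are $K,\lambda_0>0$, independent of $N,h,T$, such that
\[
\sup_{y\in\R^{kd}}(1+|y|^2)^a\,\big|D^j(\mathsf p^{N,h}_T-\mathsf p^N_T)(y)\big|\le K\big(he^{-\lambda_0T}+h^2\big).
\]
In particular, the same bound holds for the total variation distance between the two laws.
\end{theorem}

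The proofs are in Section \ref{sec:proof}.

\section{Analysis of variation processes}\label{sec:var}

\subsection{Counting indices}

\begin{lemma}\label{lem:count}
Let $k,\#\gamma\le n$, $c_n=(n+1)^2(2n)^n$ and $u_0,\dots,u_N\ge0$. Then
\begin{equation}\label{eq:sum0}
\sum_{\ell\in\Pi_k}N^{\#\gamma-\#(\ell,\gamma)}\Big(u_0+\sum_{i\in\ell\setminus\gamma}u_i\Big)\le c_n\Big(u_0+\frac1N\sum_{i=1}^Nu_i\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:sum}
\sum_{\ell\in\Pi_k}N^{-\#(\ell,\gamma)}w_{p,(\ell,\gamma)}\le KN^{-\#\gamma}w_{p,\gamma}.
\end{equation}
If $\gamma$ is split into possibly empty subtuples $\alpha_1,\dots,\alpha_k$, then for every $\ell\in\Pi_k$ and every tuple $\beta$,
\begin{equation}\label{eq:count}
\#(\beta,\ell)+\sum_{a=1}^k\big(\#(\ell_a,\alpha_a)-1\big)\ge\#(\beta,\ell,\gamma).
\end{equation}
\end{lemma}
\begin{proof}
For a given list of $m$ indices outside $\gamma$, at most $(2n)^n$ tuples $\ell$ have $\ell\setminus\gamma$ equal to this list. Each has weight $N^{-m}$. Summing over the lists and over $m\le n$ gives \eqref{eq:sum0}. Taking $u_0=w_{p,\gamma}$ and $u_i=|x_i|^p$ gives \eqref{eq:sum}. For \eqref{eq:count}, each index in $\gamma\setminus(\beta,\ell)$ lies in some $\alpha_a$ and differs from $\ell_a$.
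\end{proof}

Call a map $Z=(Z_j)_{j\le N}$ \emph{mean-field of order $n$} if
\[
|\partial_\gamma Z_j|\le KN^{1-\#(j,\gamma)},\qquad 1\le|\gamma|\le n.
\]
The identity is such a map, and so is $B$ under Assumption \ref{H1}. By \eqref{eq:sum}, $\Delta B$ is mean-field of order $n-2$ and has bounded components. Fa\`a di Bruno's formula reads
\begin{equation}\label{eq:FdB}
\partial_\gamma(f\circ Z)=\sum_{\{\alpha_1,\dots,\alpha_k\}}\ \sum_{\ell\in\Pi_k}\partial_\ell f(Z)\big[\partial_{\alpha_1}Z_{\ell_1},\dots,\partial_{\alpha_k}Z_{\ell_k}\big],
\end{equation}
where the first sum is over the partitions of $\gamma$ into nonempty subtuples. By \eqref{eq:count} with $\beta=(j)$ and \eqref{eq:sum}, compositions of mean-field maps are mean-field.

More generally, let $Z,Z^1,\dots,Z^b$ be mean-field of order $|\gamma|$, with $b+|\gamma|\ge1$. The derivatives of $D^bf(Z)[Z^1,\dots,Z^b]$ are given by the same formula, except that for $a\le b$ the $a$-th argument is $\partial_{\alpha_a}Z^a_{\ell_a}$ and $\alpha_a$ may be empty. Hence \eqref{eq:count} gives
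\begin{equation}\label{eq:chain}
\big|\partial_\gamma\big(D^bf(Z)[Z^1,\dots,Z^b]\big)\big|\le K\sum_{k=b\vee1}^{b+|\gamma|}[f]_{k,p}\sum_{\ell\in\Pi_k}N^{-\#(\ell,\gamma)}w_{p,\ell}(Z)\prod_{a\le b}\big(1+|Z^a_{\ell_a}|\big).
\end{equation}
All of this remains true when the coordinate of each particle in the domain lies in $\R^{2d}$.

\subsection{Pathwise bounds of every order}
Let $J_{s,t}$ solve $\partial_tJ_{s,t}=DB(X_t)J_{s,t}$ with $J_{s,s}=I$, and let $J^{ji}_{s,t}$ be its $d\times d$ blocks. Thus $\partial_iX^j_t=J^{ji}_{0,t}$.

\begin{lemma}\label{lem:var}
Let Assumption \ref{H1} of order $n$ hold. Almost surely, for $s\le t\le\tau$ and $1\le|\gamma|\le n$,
\[
|J^{ji}_{s,t}|\le K_\tau N^{1-\#(j,i)},\qquad |\partial_\gamma X^j_t|\le K_\tau N^{1-\#(j,\gamma)}.
\]
In the convex case, for every $\lambda_0\in(0,\lambda)$, these bounds hold for all $s\le t$, with $K_\tau$ replaced by $Ke^{-\lambda_0(t-s)}$ and $Ke^{-\lambda_0t}$ respectively.
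\end{lemma}
\begin{proof}
Choose $a_U\in\R$ and $a_V\ge0$ with $\nabla^2U\ge a_UI$ and $\nabla^2V\ge-a_VI$, and let $\lambda'=a_U-a_V$. In the convex case take $\lambda'=\lambda$. Write $DB=-\mathsf A+\mathsf C$, where $\mathsf A$ is block diagonal and
\begin{equation}\label{eq:AC}
\mathsf A_j=\nabla^2U(x_j)+\nabla^2V*\mu_x(x_j)\ge\lambda'I,\qquad \mathsf C_{jl}=\tfrac1N\nabla^2V(x_j-x_l).
\end{equation}
Since $\nabla^2V$ is even,
\[
-\langle DB\,v,v\rangle=\sum_j\nabla^2U(x_j)[v_j,v_j]+\frac1{2N}\sum_{j,l}\nabla^2V(x_j-x_l)[v_j-v_l,v_j-v_l]\ge\lambda'\sum_j|v_j|^2.
\]
Also $\max_j|(\mathsf Cv)_j|\le K|v|_1\le K|v|_2$.

\emph{Part 1: first variation.} Take $s=0$ to simplify notation, and let $v_0$ be a unit vector supported on particle $i$. Write $J_{0,t}v_0=v_t+u_t$, where
\[
\dot v=-\mathsf Av,\qquad \dot u=DB\,u+\mathsf Cv,\qquad u_0=0.
\]
The vector $v_t$ is supported on particle $i$, and $|v_t|_1\le e^{-\lambda't}/N$. Hence $|u_t|_2\le Kte^{-\lambda't}/N$. Now read the second equation as $\dot u=-\mathsf Au+\mathsf C(u+v)$. This gives $\max_j|u^j_t|\le K(t+t^2)e^{-\lambda't}/N$, which proves both bounds on $J$.

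\emph{Part 2: higher variations.} For $|\gamma|\ge2$ we have $\partial_\gamma X_t=\int_0^tJ_{s,t}\Gamma_s\dd s$, where $\Gamma^l_s$ collects the terms with $k\ge2$ in \eqref{eq:FdB} for $f=B_l$ and $Z=X_s$. By induction and Lemma \ref{lem:count}, $|\Gamma^l_s|\le K_\tau N^{1-\#(l,\gamma)}$. In the convex case the constant is $Ke^{-2\lambda_0s}$. The same lemma gives
\[
\sum_lN^{1-\#(j,l)}N^{1-\#(l,\gamma)}\le KN^{1-\#(j,\gamma)},
\]
and integration in $s$ finishes the proof.
\end{proof}

\subsection{The first variation near equilibrium}
In this subsection Assumptions \ref{H1} and \ref{H2} hold. For a continuous path $\omega$ in $\R^d$, let $\sJ_{s,t}(\omega)$ solve $\partial_t\sJ_{s,t}=Db_*(\omega_t)\sJ_{s,t}$ with $\sJ_{s,s}=I$. For a continuous family $(F_t)$ in $C_b=C_b(\R^d;\R^d)$ and for $\phi\in C_b$, put
\[
\sR_t[F](\omega)=\int_0^t\sJ_{s,t}(\omega)F_s(\omega_s)\dd s,\qquad
\sk_t\phi(z)=\E\big[\nabla^2V(z-Y^*_t)\sJ_{0,t}(Y^*)\phi(Y^*_0)\big].
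\]
The operators $\sk_t$ on $C_b$ are norm continuous in $t$. Let $\star$ denote convolution in time. By stationarity,
\begin{equation}\label{eq:kR}
\E\big[\nabla^2V(z-Y^*_t)\sR_t[F](Y^*)\big]=(\sk\star F)_t(z).
\end{equation}
For a vector $e$ with $|e|\le1$, let $F^{\omega,e}$ be the solution of the Volterra equation
\begin{equation}\label{eq:Volt}
F=\phi^{\omega,e}+\sk\star F,\qquad \phi^{\omega,e}_t(z)=\nabla^2V(z-\omega_t)\sJ_{0,t}(\omega)e.
\end{equation}
It describes the change of the mean field when a particle with path $\omega$ is initially displaced in direction $e$. For a horizon $\tau$, define
\[
\psi^0_e(\omega)=\sJ_{0,\tau}(\omega)e,\qquad \psi^1_e(\omega,\omega')=\sR_\tau[F^{\omega',e}](\omega).
\]
The second and third derivatives of $U,V$ are bounded. By Gronwall's lemma, $F^{\omega,e}_t(z)$ is therefore bounded and Lipschitz in $(\omega,z)$ for $t\le\tau$, and $\psi^0_e,\psi_e^1$ are bounded and Lipschitz, all with constant $K_\tau$.

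\begin{lemma}\label{lem:tangent}
Let $\delta_N=N^{-1}+\cW_2\big(\frac1N\sum_l\delta_{X^l},\operatorname{Law}(Y^*)\big)$, for paths on $[0,\tau]$. Then, for every $i$,
\[
\big|J^{ii}_{0,\tau}e-\psi^0_e(X^i)\big|+\max_{j\ne i}\big|NJ^{ji}_{0,\tau}e-\psi^1_e(X^j,X^i)\big|\le K_\tau\delta_N.
\]
\end{lemma}
\begin{proof}
Fix a realization and let $F=F^{X^i,e}$. Put $v^i_t=\sJ_{0,t}(X^i)e$, and $v^j_t=N^{-1}\sR_t[F](X^j)$ for $j\ne i$. By \eqref{eq:AC}, $|\mathsf A_j(X_t)+Db_*(X^j_t)|\le K\delta_N$. The map $\omega\mapsto\nabla^2V(z-\omega_t)\sR_t[F](\omega)$ is bounded and Lipschitz, uniformly in $z$ and in the realization. Hence \eqref{eq:kR} and \eqref{eq:Volt} give
\[
\sup_z\Big|\sum_l\nabla^2V(z-X^l_t)v^l_t-F_t(z)\Big|\le K_\tau\delta_N.
\]
Consequently the $j$-th component of the residual $\dot v-DB(X_t)v$ is at most $K_\tau\delta_NN^{1-\#(j,i)}$. By variation of constants and Lemma \ref{lem:var}, the same bound holds for $v^j_\tau-J^{ji}_{0,\tau}e$.
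\end{proof}

The vectors $\psi^0_e,\psi^1_e$ need not be small for large $\tau$. Their averages against gradients are small.

\begin{lemma}\label{lem:response}
There is $\vartheta(\tau)>0$, tending to $0$ as $\tau\to\infty$, with the following property. Let $y,z\in\R^d$, let $Y,Y'$ be independent frozen diffusions started from $z$ and $y$, and let $|e|\le1$. For $\psi=\psi^0_e(Y)$ and for $\psi=\psi^1_e(Y,Y')$,
\[
\big|\E[\nabla\varphi(Y_\tau)\cdot\psi]\big|\le\vartheta(\tau)|\nabla\varphi|_\infty,\qquad\varphi\in C^1(\R^d).
\]
\end{lemma}
\begin{proof}
Let $\sr=\sk+\sk\star\sk+\cdots$ be the resolvent of $\sk$. We first show that $\|\sr_t\|\le Ke^{-\lambda_*t}$.

Take $\phi\in C_b$. Let $Z^\epsilon$ solve \eqref{eq:MV}, with the Brownian motion of $Y^*$ and with $Z^\epsilon_0=Y_0^*+\epsilon\phi(Y^*_0)$. Taylor's formula and Gronwall's lemma give $|Z^\epsilon_t-Y^*_t-\epsilon u_t|\le K_t\epsilon^2$ almost surely, where
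\[
\dot u_t=Db_*(Y^*_t)u_t+H_t(Y^*_t),\qquad u_0=\phi(Y_0^*),\qquad H_t(z)=\E[\nabla^2V(z-Y_t^*)u_t].
\]
Thus $u_t=\sJ_{0,t}(Y^*)\phi(Y_0^*)+\sR_t[H](Y^*)$. By \eqref{eq:kR}, $H=\sk\phi+\sk\star H$, so $H_t=\sr_t\phi$. On the other hand, $-H_t(z)$ is the derivative of $\E\nabla V(z-Z_t^\epsilon)$ at $\epsilon=0$. Assumption \ref{H2} gives $|H_t|_\infty\le|\nabla^2V|_\infty C_*e^{-\lambda_*t}|\phi|_\infty$, as claimed.

Next, $-\E\,\phi^{Y',e}_t(z')$ is the derivative of $P_t^*[\nabla V(z'-\cdot)]$ at $y$ in direction $e$. By \eqref{eq:frozen} it is at most $Ke^{-ct}$. Since $F^{\omega,e}=\phi^{\omega,e}+\sr\star\phi^{\omega,e}$, the mean $\bar F=\E F^{Y',e}$ satisfies $|\bar F_t|_\infty\le Ke^{-c't}$ for some $c'>0$. The two expectations in the statement equal
\[
\nabla P^*_\tau\varphi(z)\cdot e\qquad\text{and}\qquad\int_0^\tau\E\big[\nabla P^*_{\tau-s}\varphi(Y_s)\cdot\bar F_s(Y_s)\big]\dd s,
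\]
and \eqref{eq:frozen} concludes the proof.
\end{proof}

\section{Decay estimates for the Kolmogorov backward equation}\label{sec:decay}

\begin{theorem}\label{thm:decay}
Let Assumption \ref{H1} of order $n$ and Assumption \ref{H2} hold. For every $p\ge0$ there are $p'\ge p$ and $K,\lambda_0>0$ such that
\[
\|P_tf\|_{n,p'}\le Ke^{-\lambda_0t}\|f\|_{n,p}
\]
for all $N\ge1$, $t\ge0$ and symmetric $f\in C^n$ with $\|f\|_{n,p}<\infty$. In the convex case one can take $p'=p$ and any $\lambda_0\in(0,\lambda)$.
\end{theorem}

By \eqref{eq:mom}, $\|w_{p,\ell}(X_t(x))\|_{L^2}\le Kw_{p,\ell}(x)$ for all $t$. Insert this and Lemma \ref{lem:var} in \eqref{eq:FdB}, and use Lemma \ref{lem:count}. This proves the convex case of the theorem. In general it gives
\begin{equation}\label{eq:short}
\|P_tf\|_{n,p}\le K_\tau\|f\|_{n,p},\qquad t\le\tau.
\end{equation}

The rest of the section treats the general case. Fix $\tau\ge1$, $1\le k\le n$, tuples $\gamma,\ell\in\Pi_k$ and unit vectors $e_1,\dots,e_k$. Put
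\[
\Psi_a(t)=N^{\#(\ell_a,\gamma_a)-1}J^{\ell_a\gamma_a}_{0,t}e_a,\qquad
I_\ell(f)=\E\,\partial_\ell f(X_\tau)[\Psi_1(\tau),\dots,\Psi_k(\tau)].
\]
By Lemma \ref{lem:var} and the equation for $J$, there is $\Lambda_\tau\ge1$ with $|\Psi_a|,|\dot\Psi_a|\le\Lambda_\tau$ on $[0,\tau]$. It does not depend on $p$. Separating the partition into singletons in \eqref{eq:FdB} gives
\begin{equation}\label{eq:top}
\big|\partial_\gamma P_\tau f(x)[e_1,\dots,e_k]\big|\le\sum_{\ell\in\Pi_k}N^{-s(\ell)}|I_\ell(f)|+K_\tau N^{-\#\gamma}w_{p,\gamma}(x)\|f\|_{k-1,p},
\end{equation}
where $s(\ell)$ is the number of $a$ with $\ell_a\ne\gamma_a$.

Call $(\gamma,\ell)$ \emph{generic} if $\gamma$ and $\ell$ both have distinct entries and each $\ell_a$ either equals $\gamma_a$ or does not occur in $\gamma$. Every index in $\gamma\setminus\ell$ is some $\gamma_a$ with $\gamma_a\ne\ell_a$. Therefore
\begin{equation}\label{eq:s}
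\#\ell+s(\ell)\ge\#(\ell,\gamma).
\end{equation}
Equality forces these $\gamma_a$ to be distinct and outside $\ell$. So the inequality is strict if $\ell$ has distinct entries and the pair is not generic.

\subsection{Repeated indices}

\begin{lemma}\label{lem:rep}
If $\ell$ has a repeated entry, then for all $\delta\in(0,1]$,
\[
N^{\#\ell}|I_\ell(f)|\le K_\tau w_{p,\ell}(x)\big(\delta[f]_{k,p}+\delta^{-1/2}[f]_{k-1,p}\big).
\]
\end{lemma}
\begin{proof}
After reordering, $\ell=(\ell',j)$ with $j\in\ell'$, so that $\#\ell'=\#\ell$. Replacing each $\Psi_a(\tau)$ by $\Psi_a^-=\Psi_a(\tau-\delta)$ changes $I_\ell(f)$ by at most $K_\tau\delta N^{-\#\ell}w_{p,\ell}(x)[f]_{k,p}$.

Condition on the past up to time $\tau-\delta$, and let $F=\partial_{\ell'}f[\Psi^-_1,\dots,\Psi^-_{k-1}]$. Gaussian integration by parts, for the shift of $W^j$ with derivative $\Psi_k^-/(\sigma\delta)$ on $[\tau-\delta,\tau]$, gives
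\[
\E\sum_l\partial_lF(X_\tau)[u_l]=\frac1{\sigma\delta}\E\big[F(X_\tau)\langle\Psi^-_k,W^j_\tau-W^j_{\tau-\delta}\rangle\big],\qquad
u_l=\frac1\delta\int_{\tau-\delta}^\tau J^{lj}_{s,\tau}\Psi_k^-\dd s.
\]
The right side is at most $K_\tau\delta^{-1/2}N^{-\#\ell}w_{p,\ell}(x)[f]_{k-1,p}$ in absolute value. Also, by the equation for $J$,
\[
|u_l-\one_{l=j}\Psi^-_k|\le K_\tau\delta N^{1-\#(l,j)}.
\]
By \eqref{eq:sum}, the left side differs from $\E\,\partial_jF(X_\tau)[\Psi_k^-]$ by at most $K_\tau\delta N^{-\#\ell}w_{p,\ell}(x)[f]_{k,p}$.
\end{proof}

\subsection{Distinct indices near equilibrium}

\begin{proposition}\label{prop:local}
Let $\vartheta(\tau)\le1$ and $R>0$. There are $\epsilon>0$ and $N_1$ with the following property. Suppose that $N\ge N_1$, $\sd(x)\le2\epsilon$, the pair $(\gamma,\ell)$ is generic, and $|x_i|\le2R$ for $i\in(\ell,\gamma)$. Let $f$ be a Borel function that is $C^k$ in the coordinates $\ell$ and symmetric in the other coordinates, with $|\partial_\ell f|\le1$. Then $|I_\ell(f)|\le2\vartheta(\tau)$.
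\end{proposition}
\begin{proof}
Otherwise there is a sequence of counterexamples with $N\to\infty$ and $\sd(x^N)\to0$. After relabelling and extracting a subsequence, $k,\gamma,\ell$ are fixed and $x^N_i\to y_i$ for $i\in(\ell,\gamma)$. Let $\mathcal A=\{a:\ell_a\ne\gamma_a\}$. For $a\in\mathcal A$ we have $\gamma_a\notin\ell$.

Fix $m\ge1$. As $\mu^*$ has full support, the number of particles in any open ball tends to infinity. For $a\in\mathcal A$ we can thus choose a set $S_a\ni\gamma_a$ of $m$ labels such that $x^N_i\to y_i:=y_{\gamma_a}$ for $i\in S_a$. We take these sets disjoint from each other and from $\ell$, and relabel so that they do not depend on $N$. Let $S$ be the union of $\ell$ and the $S_a$.

\emph{Part 1: decoupling.} For $i\in S$ put $\tilde X^i_t=X^i_t+(1-t/\tau)(y_i-x_i^N)$. Then $\tilde X_0^i=y_i$ and $\tilde X^i_\tau=X^i_\tau$. Let $\mathbb P_N$ be the law of $((\tilde X^i)_{i\in S},(X^j)_{j\notin S})$ on $[0,\tau]$.

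Define a second law $\mathbb Q_N$, with the same initial point, as follows. The coordinates in $S$ are independent frozen diffusions. Independently of them, the other coordinates solve \eqref{eq:IPS} with the terms $j\in S$ deleted from the interaction sum. Both systems have Lipschitz drifts and the same noise coefficient. Since $|B_i(x)-b_*(x_i)|\le K\sd(x)$, Girsanov's theorem bounds the relative entropy of $\mathbb P_N$ with respect to $\mathbb Q_N$ by
\[
K\,\E\int_0^\tau\Big[\sum_{i\in S}\big(\sd(X_t)^2+|x^N_i-y_i|^2\big)+\sum_{j\notin S}\Big|\frac1N\sum_{i\in S}\nabla V(X^j_t-X^i_t)\Big|^2\Big]\dd t.
\]
By Proposition \ref{prop:basic}(1) and (2), the first sum contributes $o(1)$ and the second $O(1/N)$, for fixed $m$. Pinsker's inequality gives $\|\mathbb P_N-\mathbb Q_N\|_{TV}\to0$.

In Lemma \ref{lem:tangent}, $\delta_N\to0$ in probability. The functions $\psi^0,\psi^1$ are bounded and Lipschitz, and $|\partial_\ell f|\le1$. Writing $Y$ for the coordinate process, we get
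\begin{equation}\label{eq:Q}
I_\ell(f)=\E_{\mathbb Q_N}\partial_\ell f(Y_\tau)[\psi_1,\dots,\psi_k]+o(1),\qquad
\psi_a=\begin{cases}\psi^0_{e_a}(Y^{\ell_a}),&a\notin\mathcal A,\\ \psi^1_{e_a}(Y^{\ell_a},Y^{\gamma_a}),&a\in\mathcal A.\end{cases}
\end{equation}

\emph{Part 2: averaging.} Let $a\in\mathcal A$. Permuting the paths with labels in $S_a$ preserves $\mathbb Q_N$, the tensor $\partial_\ell f(Y_\tau)$, and every argument other than the $a$-th. We may therefore replace $\psi_a$ in \eqref{eq:Q} by
\[
\frac1m\sum_{i\in S_a}\psi^1_{e_a}(Y^{\ell_a},Y^i),
\]
successively for each $a\in\mathcal A$. Given $Y^{\ell_a}$, this is an average of $m$ bounded i.i.d.\ vectors. Its distance in $L^2$ from $\bar\psi_a(Y^{\ell_a}):=\E[\psi_a\mid Y^{\ell_a}]$ is at most $K_\tau m^{-1/2}$. Putting $\bar\psi_a=\psi_{e_a}^0$ for $a\notin\mathcal A$, we obtain
\[
|I_\ell(f)|\le\Big|\E_{\mathbb Q_N}\partial_\ell f(Y_\tau)\big[\bar\psi_1(Y^{\ell_1}),\dots,\bar\psi_k(Y^{\ell_k})\big]\Big|+K_\tau m^{-1/2}+o(1).
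\]

\emph{Part 3: one particle at a time.} Condition on all paths outside $\ell$, and regard $f$ as a function of the coordinates $\ell$ only. For $0\le a\le k$, let $M_a$ be the supremum of
\[
\Big|\E\,\partial_\ell f(z_1,\dots,z_a,Y_\tau^{\ell_{a+1}},\dots,Y_\tau^{\ell_k})\big[u_1,\dots,u_a,\bar\psi_{a+1}(Y^{\ell_{a+1}}),\dots,\bar\psi_k(Y^{\ell_k})\big]\Big|
\]
over points $z_b$ and vectors $|u_b|\le1$. As a function of $(z_a,u_a)$, this expectation has the form $\nabla\varphi(z_a)\cdot u_a$ with $|\nabla\varphi|_\infty\le M_a$. Indeed, an average of uniformly bounded continuous gradient fields is a gradient field. By independence and Lemma \ref{lem:response}, $M_{a-1}\le\vartheta(\tau)M_a$. Since $M_k\le1$,
\[
\limsup_N|I_\ell(f)|\le\vartheta(\tau)^k+K_\tau m^{-1/2}.
\]
For large $m$ this is a contradiction.
\end{proof}

\subsection{A Lyapunov weight and the proof of Theorem \ref{thm:decay}}
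For $p\ge3$ and $\epsilon,R>0$, let
\[
\varrho_\gamma(x)=\max\Big\{\frac{\sd(x)}\epsilon,\ \frac{|x|_p}R,\ \max_{i\in\gamma}\frac{|x_i|}R\Big\},\qquad\rho_\gamma=1\vee\varrho_\gamma.
\]
The weights $\rho_\gamma^p$ and $w_{p,\gamma}$ are equivalent, uniformly in $N$. By \eqref{eq:sum0},
\begin{equation}\label{eq:sumrho}
\sum_{\ell\in\Pi_k}N^{\#\gamma-\#(\ell,\gamma)}\rho^p_{(\ell,\gamma)}\le c_n\rho_\gamma^p\qquad(k,|\gamma|\le n),
\end{equation}
and $c_n$ does not depend on $p,\epsilon,R$.

\begin{lemma}\label{lem:Lyap}
Let $\tau$ be so large that $C_*e^{-\lambda_*\tau}\le\frac14$ and that $Ke^{-\kappa\tau}\le\frac18$ in \eqref{eq:mom}. For every $p\ge3$ there is $R$, and then for every $\epsilon>0$ there is $N_2$, such that for $N\ge N_2$, $|\ell|\le n$ and all $x$,
\[
\zeta:=\Big(\varrho_\ell(X_\tau(x))-\frac14\rho_\ell(x)\Big)_+\qquad\text{satisfies}\qquad\|\zeta\|_{L^p}\le\frac1{16}\rho_\ell(x).
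\]
\end{lemma}
\begin{proof}
Let $Z=(\sd(X_\tau)-\frac14\sd(x))_+$. By \eqref{eq:mom} and $|x|_2\le|x|_p$,
\[
\zeta\le\frac Z\epsilon+\frac1R\Big(|\Xi_\tau|_p+\sum_{i\in\ell}\Xi^i_\tau\Big).
\]
Choose $R$ so that the last term has $L^p$ norm at most $1/32$.

The difference $\sd(x)-|x|_2$ is bounded, so \eqref{eq:mom} also gives $Z\le K+|\Xi_\tau|_2$. Hence $\|Z\|_{L^{2p}}\le K'$ for all $x,N$. This proves the claim when $\rho_\ell(x)\ge32K'/\epsilon$.

The remaining points satisfy $|x|_p\le32K'R/\epsilon$. It suffices to show that $\|Z\|_{L^p}\to0$ along any sequence $x^N$ of such points with $N\to\infty$. Since $p>2$, we may assume that $\mu_{x^N}\to\mu_0$ in $\cW_2$. By Proposition \ref{prop:basic}(2) and Assumption \ref{H2}, in probability,
\[
\sd(X_\tau)\longrightarrow\cW_2(\mu_\tau,\mu^*)\le\tfrac14\lim_N\sd(x^N).
\]
So $Z\to0$ in probability, and hence in $L^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
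\emph{Part 1: choice of parameters.} Let $\theta=1/(2c_n)$. Choose $\tau\ge1$ as in Lemma \ref{lem:Lyap}, with $\vartheta(\tau)\le\theta/4$. The seminorms decrease with $p$, so we may increase $p$ until
\[
p\ge3,\qquad 2\Lambda_\tau^n(9/16)^p\le\theta/2.
\]
Take $R$ from Lemma \ref{lem:Lyap}, then $\epsilon$ from Proposition \ref{prop:local}. Finally let $N\ge N_0$, where $N_0\ge N_1\vee N_2$ is large. From now on constants may depend on $\tau,p,R,\epsilon$. Let $[f]'_k$ be the seminorm $[f]_{k,p}$ with $\rho^p_\gamma$ in place of $w_{p,\gamma}$.

\emph{Part 2: the estimate for each $\ell$.} Put $\bar\rho=\rho_{(\ell,\gamma)}(x)$. We claim that
\begin{equation}\label{eq:claim}
N^{\#(\ell,\gamma)-s(\ell)}|I_\ell(f)|\le\bar\rho^{\,p}\big(\theta[f]'_k+K\|f\|_{k-1,p}\big).
\end{equation}
By \eqref{eq:s}, the left side is at most $N^{\#\ell}|I_\ell(f)|$. If $\ell$ has a repeated entry, the claim follows from Lemma \ref{lem:rep} with a small fixed $\delta$.

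Suppose now that $\ell$ has distinct entries. By homogeneity we may assume that $[f]'_k=N^k$, so that $|\partial_\ell f|\le\rho_\ell^p$. Then
\begin{equation}\label{eq:crude}
|I_\ell(f)|\le\Lambda_\tau^n\,\E\rho_\ell(X_\tau)^p\le K\bar\rho^{\,p}.
\end{equation}
If the pair is not generic, \eqref{eq:s} is strict. This gains a factor $1/N$ and proves \eqref{eq:claim} for large $N_0$. For a generic pair we must show that $|I_\ell(f)|\le\theta\bar\rho^{\,p}$.

\emph{Case 1: $\bar\rho\ge2$.} Here $\rho_\ell(X_\tau)\le\bar\rho/2+\zeta$, so $\|\rho_\ell(X_\tau)\|_{L^p}\le9\bar\rho/16$. The first inequality in \eqref{eq:crude} and the choice of $p$ give the claim.

\emph{Case 2: $\bar\rho<2$.} Write a configuration as $(z,y)$, where $z=(z_1,\dots,z_k)$ lists the coordinates $\ell$. Let $\mathcal G$ be the set of those $y$ for which $\varrho_\ell(z,y)\le1$ whenever $\max_a|z_a|\le R$. This set is closed and symmetric. Let $\chi:\R^d\to\{|\cdot|\le R\}$ be smooth, $1$-Lipschitz, and equal to the identity on $\{|\cdot|\le3R/4\}$. Put
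\[
\tilde f(z,y)=\one_{\mathcal G}(y)\,f(\chi(z_1),\dots,\chi(z_k),y).
\]
Each $z_a$ is differentiated only once in $\partial_\ell$, so $|\partial_\ell\tilde f|\le1$. Proposition \ref{prop:local} gives $|I_\ell(\tilde f)|\le\theta/2$.

On the event $\{\zeta<1/4\}$ we have $\varrho_\ell(X_\tau)<3/4$. Moving $k$ particles within the ball of radius $R$ changes $\sd$ and $|\cdot|_p$ by at most $2R(k/N)^{1/p}$. So for large $N_0$ the other coordinates of $X_\tau$ lie in $\mathcal G$ on this event, and $\partial_\ell\tilde f(X_\tau)=\partial_\ell f(X_\tau)$ there. On the complement, $1\le\rho_\ell(X_\tau)\le4\zeta$. Since $\|\zeta\|_{L^p}\le1/8$,
\[
|I_\ell(f)-I_\ell(\tilde f)|\le2\Lambda_\tau^n\,\E(4\zeta)^p\le2\Lambda_\tau^n2^{-p}\le\theta/2.
\]
This proves \eqref{eq:claim}.

\emph{Part 3: iteration.} Combining \eqref{eq:top}, \eqref{eq:claim} and \eqref{eq:sumrho}, we obtain
\[
[P_\tau f]'_k\le\frac12[f]'_k+K\sum_{1\le j<k}[f]'_j,\qquad1\le k\le n.
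\]
The semigroup preserves symmetry, so this triangular system can be iterated. It gives $\|P_{m\tau}f\|_{n,p}\le K(1+m)^n2^{-m}\|f\|_{n,p}$. With \eqref{eq:short}, this proves the theorem for $N\ge N_0$.

\emph{Part 4: the finitely many $N<N_0$.} Here constants may depend on $N$. By \eqref{eq:diss} below, \eqref{eq:Eb} applies to $B$. Let $(Z,Z')$ be a $\cW_1$-optimal coupling of $\operatorname{Law}(X_t(x))$ and $\pi$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:basic}(1),
\[
|P_tf(x)-\pi(f)|\le K[f]_{1,p}\big(\E|Z-Z'|\big)^{1/2}\big(\E(1+|Z|+|Z'|)^{2p+1}\big)^{1/2}\le Ke^{-ct}[f]_{1,p}\,w_{p+1}(x).
\]
The Bismut--Elworthy--Li formula \cite{EL} states that
\[
DP_sF(x)v=\frac1{\sigma s}\E\Big[F(X_s)\int_0^s\langle J_{0,u}v,\mathrm dW_u\rangle\Big].
\]
Differentiating it at most $k-1$ times and using Lemma \ref{lem:var} gives $\|P_{1/n}F\|^+_{k,p+1}\le K\|F\|^+_{k-1,p+1}$ for $k\le n$. Apply this $n$ times, starting from $F=P_{t-1}f-\pi(f)$. We get $\|P_tf\|_{n,p+1}\le Ke^{-ct}\|f\|_{n,p}$ for $t\ge1$, and \eqref{eq:short} covers $t\le1$.
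\end{proof}

\section{Weak error expansion and its analysis}\label{sec:proof}

\subsection{One step of the scheme}
Let $\Phi(x,z,s)=f\big(x+\sigma z+sB(x+\frac\sigma2z)\big)$ and $\mathcal D=\partial_s+\frac12\Delta_z$. Define $A_jf(x)=\mathcal D^j\Phi(x,0,0)/j!$. Direct differentiation gives $A_0=I$, $A_1=L$ and
\[
A_2f=\tfrac12\Delta^2f+B\cdot\nabla\Delta f+DB:D^2f+\tfrac14\Delta B\cdot\nabla f+\tfrac12D^2f[B,B].
\]
Hence
\begin{equation}\label{eq:S}
\cS f:=A_2f-\tfrac12L^2f=-\tfrac12(DB\,B)\cdot\nabla f-\tfrac14\Delta B\cdot\nabla f.
\end{equation}

\begin{lemma}\label{lem:step}
Let $j\ge1$ and $n\ge0$. Under Assumption \ref{H1} of order $n+2j$, for $h\le1$,
\[
\|A_jf\|^+_{n,p+j}\le K\|f\|_{n+2j,p},\qquad
\Big|Q_hf-\sum_{i<j}h^iA_if\Big|\le Kh^j\|f\|_{2j,p}\,w_{p+j}.
\]
The same bounds hold for $G_h$, with $(\Delta/4)^i/i!$ in place of $A_i$ and $p$ in place of $p+j$. Under Assumption \ref{H1} of order $n+2$, we have $\|\cS f\|^+_{n,p+2}\le K\|f\|_{n+2,p}$.
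\end{lemma}
\begin{proof}
Regard $(x_i,z_i)\in\R^{2d}$ as the coordinate of particle $i$. For $s\le1$, the maps $Z^1=B(x+\frac\sigma2z)$ and $Z=x+\sigma z+sZ^1$ are mean-field. Their $i$-th components are bounded by $Kw_{1,(i)}(x,z)$. Since $\partial_s^b\Phi=D^bf(Z)[Z^1,\dots,Z^1]$, \eqref{eq:chain} and \eqref{eq:sum} give
\[
|\partial_\gamma\partial_s^b\Phi|\le K\|f\|_{b+|\gamma|,p}\,N^{-\#\gamma}w_{p+b,\gamma}(x,z),\qquad b+|\gamma|\ge1.
\]
Moreover $|\partial_\gamma\Delta_zF|\le d\sum_i|\partial_{(i,i,\gamma)}F|$. By \eqref{eq:sum}, a Laplacian therefore costs two derivatives and no power of $N$. Thus
\[
|\partial_\gamma\mathcal D^j\Phi|\le K\|f\|_{|\gamma|+2j,p}\,N^{-\#\gamma}w_{p+j,\gamma}(x,z).
\]
This proves the first bound. The second follows from $\E w_{p+j}(x,W_s)\le Kw_{p+j}(x)$ and the iterated It\^o formula
\[
Q_hf(x)=\sum_{i<j}h^iA_if(x)+\int_0^h\frac{(h-s)^{j-1}}{(j-1)!}\,\E\,\mathcal D^j\Phi(x,W_s,s)\dd s.
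\]
For $G_h$ use $\Phi=f(x+\frac\sigma2z)$. For $\cS$, apply \eqref{eq:chain} to $Df[\Delta B]$ and to the two terms in $(DB\,B)\cdot\nabla f=(B\cdot\nabla)^2f-D^2f[B,B]$.
\end{proof}

We need two further facts. Integration along a segment and Young's inequality give $|f(x)-f(y)|\le K[f]_{1,p}(w_{p+1}(x)+w_{p+1}(y))$. Therefore
\begin{equation}\label{eq:osc}
|f(x)-\pi(f)|\le K[f]_{1,p}\,w_{p+1}(x).
\end{equation}
Next, $\Delta Lf-L\Delta f=2DB:D^2f+\Delta B\cdot\nabla f$. With \eqref{eq:S} this yields
\[
\cS f-\tfrac14\Delta Lf+\tfrac14L\Delta f=-\tfrac12(\operatorname{div}+B\,\cdot)\big(DB^{\mathsf T}\nabla f\big).
\]
Since $\nabla\log\pi=B$, we obtain the cancellation of \cite{LMT}: whenever $\|f\|_{4,p}<\infty$,
\begin{equation}\label{eq:cancel}
\pi(\cS f)=\tfrac14\pi(\Delta Lf).
\end{equation}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:all}}
Take $r=1$ for Theorem \ref{thm:main}. The particles are exchangeable, and symmetrization does not increase the seminorms. So we may assume that $g$ is symmetric, with $\|g\|_{6,p}\le1$ or $\|g\|_{n,p}\le1$ respectively. Let $v_0(t)=P_tg$, and for $1\le j\le r$ solve, by Duhamel's formula,
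\begin{equation}\label{eq:vj}
\partial_tv_j=Lv_j+\sum_{l=1}^j\Big(A_{l+1}-\frac{\partial_t^{l+1}}{(l+1)!}\Big)v_{j-l},\qquad v_j(0)=\frac{(\Delta/4)^j}{j!}g.
\end{equation}
All these functions are symmetric.

\emph{Part 1: decay of the correctors.} We claim that there are $q,\lambda_0$ such that, for $0\le j\le r$ and $m_j=r+2-j$,
\begin{equation}\label{eq:corr}
\begin{aligned}
\|\partial_t^lv_j(t)\|_{2(m_j-l),\,q-(m_j-l)}&\le Ke^{-\lambda_0t}&&(0\le l<m_j),\\
[\partial_t^lv_j(t)]_{0,q}&\le Ke^{-\lambda_0t}&&(1\le l\le m_j).
\end{aligned}
\end{equation}

Consider first Theorem \ref{thm:main}. By Theorem \ref{thm:decay}, $\|v_0(t)\|_{6,p_1}$ decays exponentially for some $p_1\ge p$. By Lemma \ref{lem:step}, so does $\|\cS v_0(t)\|^+_{4,p_1+2}$. Now
\[
v_1(t)=\tfrac14P_t\Delta g+\int_0^tP_{t-s}\cS v_0(s)\dd s.
\]
A second application of Theorem \ref{thm:decay} shows that $\|v_1(t)\|_{4,p_2}$ decays exponentially for some $p_2\ge p_1+2$. The time derivatives are
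\[
\partial_t^lv_0=L^lv_0\ \ (l\le3),\qquad\partial_tv_1=Lv_1+\cS v_0,\qquad\partial_t^2v_1=L(Lv_1+\cS v_0)+\cS Lv_0.
\]
So Lemma \ref{lem:step} gives \eqref{eq:corr} with $q=p_2+2$. In the convex case $p_1=p$, $p_2=p+2$, $q=p+4$, and every $\lambda_0<\lambda$ is allowed.

For Theorem \ref{thm:all}, argue by induction on $j$. By \eqref{eq:vj}, each $\partial^l_tv_j$ with $l\ge1$ is a linear combination of terms $A_{i_1}\cdots A_{i_k}v_{j'}$, with $k,i_1,\dots,i_k\ge1$ and $j'\le j$. The source in the equation for $v_j$ has the same form, with $j'<j$. Lemma \ref{lem:step}, Theorem \ref{thm:decay} and Duhamel's formula then give exponential decay of $\|v_j(t)\|_{k,p_j}$ for any prescribed $k$, if $p_j$ and $n$ are large enough. Finitely many such steps prove \eqref{eq:corr}.

\emph{Part 2: summation of the local errors.} Put $v^h=\sum_{j\le r}h^jv_j$. Expand $Q_hv_j(t)$ by Lemma \ref{lem:step} and $v_j(t+h)$ by Taylor's formula, both with remainder of order $h^{m_j}$. By \eqref{eq:vj}, the coefficients of $h,\dots,h^{r+1}$ in $Q_hv^h(t)-v^h(t+h)$ vanish. Hence
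\[
|Q_hv^h(t)-v^h(t+h)|\le Kh^{r+2}e^{-\lambda_0t}w_q,\qquad |G_hg-v^h(0)|\le Kh^{r+1}w_q.
\]
By Proposition \ref{prop:scheme}, $\sup_m\E w_q(\hat X_m)\le K$. Summing the increments of $m\mapsto\E v^h(T-t_m,\hat X_m)$ over $1\le m<M$ and using \eqref{eq:post}, we find
\begin{equation}\label{eq:tele}
\Big|\E\, g(X_T^{N,h})-\E\, v^h\big(T-h,X_0^N+hB(X_0^N)\big)\Big|\le Kh^{r+1}.
\end{equation}

\emph{Part 3: the coefficients.} Let $e_j(s)=\E v_j(T-s,X_0^N+sB(X_0^N))$ for $0\le s\le h$. Its $i$-th derivative is a combination of expectations of $D^{i-l}\partial_t^lv_j[B(X_0^N),\dots,B(X_0^N)]$, $0\le l\le i$. By \eqref{eq:chain} and \eqref{eq:corr}, it is at most $Ke^{-\lambda_0T}$ for $1\le i<m_j$. Also $e_0(0)=\E g(X^N_T)$. Taylor's formula in \eqref{eq:tele} now gives the expansion, with
\[
C_j(T)=\sum_{i=0}^j\frac{e^{(i)}_{j-i}(0)}{i!}.
\]
By \eqref{eq:osc}, $|C_j(T)-\pi(v_j(T))|\le Ke^{-\lambda_0T}$. For $j\ge1$ we have $|\pi(v_j(0))|\le K$ and $|\frac{\mathrm d}{\mathrm dt}\pi(v_j(t))|\le Ke^{-\lambda_0t}$. Thus $C_j(T)$ is bounded and converges exponentially. Finally, \eqref{eq:cancel} gives
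\[
\frac{\mathrm d}{\mathrm dt}\pi\big(v_1-\tfrac14\Delta v_0\big)=\pi\big(\cS v_0-\tfrac14\Delta Lv_0\big)=0.
\]
So $\pi(v_1(T))=\frac14\pi(\Delta P_Tg)$, which is at most $Ke^{-\lambda_0T}$ in absolute value. Hence $|C_1(T)|\le Ke^{-\lambda_0T}$. \qed

\begin{proof}[Proof of Corollary \ref{cor:total}]
Let $g(x)=\mu_x(\varphi)$ and $\nu=(\mu^*)^{\otimes N}$. By \eqref{eq:osc} and \eqref{eq:corr}, $|\E g(X^N_T)-\pi(g)|\le Ke^{-\lambda_0T}$. It remains to bound $\pi(g)-\nu(g)=\int_0^\infty\nu(LP_tg)\dd t$, which we do as in \cite{HHT}. Since $\nu$ is invariant for $N$ independent frozen diffusions,
\[
\nu(Lf)=-\frac1N\sum_{i,j}\int\big(\nabla V(x_i-x_j)-\nabla V*\mu^*(x_i)\big)\cdot\partial_if(x)\,\nu(\mathrm dx).
\]
The terms $i=j$ contribute at most $K[f]_{1,p'}/N$. For $i\ne j$ the first factor is centred in $x_j$, so we may subtract from $\partial_if$ its value at $x_j=0$. Each such integral is then at most $K[f]_{2,p'}N^{-2}$. Hence $|\nu(Lf)|\le K\|f\|_{2,p'}/N$, and Theorem \ref{thm:decay} concludes the proof.
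\end{proof}

\subsection{Proof of Theorem \ref{thm:dens}}
For $u\in\R^{kd}$ put $\langle u\rangle=1+|u|$ and $\varphi_u(y)=(1+|y|^2)^ae^{\mathrm iu\cdot y}$.

\emph{Part 1: uniform smoothness.} Let $Z$ consist of the first $k$ particles of $X_T^{N,h}$ or of $X^N_T$. We show that for every integer $s\ge0$,
\begin{equation}\label{eq:smooth}
|\E\,\varphi_u(Z)|\le K_s\langle u\rangle^{-s},
\end{equation}
uniformly in $N$, $T\ge1$ and small $h$.

Let $\tau_1\le1$ be a small constant and $h_1=h_0\wedge(\tau_1/2)$. Choose $m$ with $mh\in[\tau_1/2,\tau_1]$, and let $z=(W^i_T-W^i_{T-mh})_{i\le k}$. Condition on the past up to $T-mh$, on the other Brownian motions, and on the bridges of $W^1,\dots,W^k$ over $[T-mh,T]$. Then $z$ is still Gaussian with covariance $mhI$, and $Z=F(z)$.

The sum of the noise terms in $F$ is $c\sigma z$ plus a constant, where $c=1$ for the diffusion and $c=1-1/(2m)$ for the scheme. For the norm $\max_i|x_i|$, all derivatives of $B$ of order at least one are bounded uniformly in $N$, because $\sum_{\ell\in\Pi_l}|\partial_\ell B_i|\le K$ for $l\ge1$. By the continuous or discrete Gronwall lemma, all derivatives of $F$ of order at least one are bounded by deterministic constants, and $|DF-c\sigma I|\le K\tau_1$. Fix $\tau_1$ so that this is at most $\sigma/4$. Then $(DF)^{-1}$ and its derivatives are bounded. For $|u|\ge1$, integrate by parts $s$ times in $z$, using
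\[
e^{\mathrm iu\cdot F}=\frac1{\mathrm i|u|^2}\big((DF)^{-1}u\big)\cdot\nabla_ze^{\mathrm iu\cdot F}.
\]
We obtain $|\E\varphi_u(Z)|\le K_s|u|^{-s}\E[(1+|Z|^2)^a(1+|z|)^s]$. The moment bounds give \eqref{eq:smooth}. In particular the densities exist and are smooth.

\emph{Part 2: interpolation.} Let $E_h(u)$ be the Fourier transform of $(1+|y|^2)^a(\mathsf p^{N,h}_T-\mathsf p^N_T)$. By exchangeability, Example \ref{ex:test} and Theorem \ref{thm:all} with $r=2$ and $p=2a$,
\[
E_h=hC_1+h^2C_2+R_h,\qquad|R_h|\le Kh^3\langle u\rangle^n,\qquad|C_1|\le Ke^{-\lambda_0T}\langle u\rangle^n.
\]
For any $\delta\in(0,h_1]$, the step $h'=T/\lceil T/\delta\rceil$ lies in $[\delta/2,\delta]$. The coefficients $C_1,C_2$ are the same for the steps $h'$ and $h'/2$. Solving these two equations and using \eqref{eq:smooth}, we get
\[
|C_1|+|C_2|\le K_s\delta^{-2}\big(\langle u\rangle^{-s}+\delta^3\langle u\rangle^n\big).
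\]
With $\delta=h_1\langle u\rangle^{-(s+n)/3}$, the right side is at most $K_s\langle u\rangle^{(2n-s)/3}$. Thus $C_1$ and $C_2$ decay faster than any power of $\langle u\rangle$, uniformly in $N$ and $T$. By \eqref{eq:smooth}, so does $R_h$, uniformly also in $h$. Taking geometric means with the earlier bounds, we obtain for every $s$
\[
|C_1|\le K_se^{-\lambda_0T/2}\langle u\rangle^{-s},\qquad|R_h|\le K_sh^2\langle u\rangle^{-s}.
\]
Hence $|E_h(u)|\le K_s(he^{-\lambda_0T/2}+h^2)\langle u\rangle^{-s}$. Fourier inversion and the Leibniz rule prove the theorem. \qed

\section{An illustration: the rates are sharp}\label{sec:sharp}
Let $d=1$. For $U(y)=y^2/2$, $V=0$ and $g(x)=\frac1N\sum_ix_i$, the error is $((1-h)^M-e^{-T})\E\xi$. Thus $C_1(T)=-\frac12Te^{-T}\E\xi$. The term of order $h$ in \eqref{eq:new} cannot be removed, and in the convex case one cannot take $\lambda_0=\lambda$. The next result treats the other term.

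\begin{proposition}
Let $d=1$ and $U''=2+\tanh$. Let $V$ be even and convex, with bounded derivatives of all orders at least two, and let $\xi$ have all moments. There are $\varphi\in C_c^\infty(\R^2)$ and $c,h_2>0$ such that $g(x)=N^{-2}\sum_{i,j}\varphi(x_i,x_j)$ satisfies
\[
\lim_{M\to\infty}|\Err(g;h,Mh)|\ge ch^2\qquad\text{for all }N\ge1,\ h\le h_2.
\]
\end{proposition}
\begin{proof}
For small $h$, independently of $N$, the chain $\hat X$ is a pathwise contraction under synchronous coupling. Hence $X^{N,h}_{t_m}$ converges in law, with all moments, to a measure $\pi_h$. By Theorem \ref{thm:all},
\[
\pi_h(f)=\pi(f)+h^2C_2(\infty;f)+O(h^3).
\]

In the stationary regime, let $y$ be the first coordinate of $X=X^{N,h}_{t_m}$. Put $b=B_1(X)$ and $\eta=\frac\sigma2\Delta W^1_m$, and let a prime denote $\partial_{x_1}$. Then $\hat X^1_m=y-\eta$ and $\hat X_{m+1}^1=y+\eta+hb$ have the same third moment. The variable $\eta$ has variance $h/2$ and is independent of $\hat X_m$, so
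\[
\E[\eta F(X)]=\tfrac h2\pi_h(F'),\qquad\E[\eta^2F(X)]=\tfrac h2\pi_h(F)+\tfrac{h^2}4\pi_h(F'').
\]
Expanding the cubes and dividing by $6h$ gives
\[
\pi_h\big(y+\tfrac12y^2b\big)+\tfrac h2\pi_h\big((yb)'+yb^2+\tfrac12b\big)+h^2\pi_h\big(\tfrac18b''+\tfrac12bb'+\tfrac16b^3\big)=0.
\]
Now use $\pi(F'+bF)=0$. The choices $F=y^2/2$ and $F=yb+\frac12$ show that the first two integrands have $\pi$-mean zero. In particular the second term is $O(h^3)$. The choices $F=b'$ and $F=b^2$ show that the third integrand has $\pi$-mean $-\pi(b'')/24$.

The symmetrization of the first integrand is $g_0=N^{-2}\sum_{i,j}\varphi_0(x_i,x_j)$, where $\varphi_0(y,z)=y-\frac12y^2(U'(y)+V'(y-z))$. Since $V'''$ is odd and $\pi$ is exchangeable,
\[
C_2(\infty;g_0)=\tfrac1{24}\pi(b'')=-\tfrac1{24}\pi\big(U'''(x_1)\big).
\]
This is at most $-3c$ for some $c>0$ independent of $N$, because $U'''=\cosh^{-2}>0$ and $\sup_N\pi(x_1^2)<\infty$.

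Finally let $\varphi=\varphi_0\,\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R^2)$ equals one near the origin. By Example \ref{ex:test}, $\|g-g_0\|_{n,4}\le K/R$. For large $R$ we get $C_2(\infty;g)\le-2c$ for all $N$. The remainder in Theorem \ref{thm:all} is uniform in $N$, and the claim follows.
\end{proof}

\appendix
\section{Appendix}\label{app}

\subsection{Proofs of Proposition \ref{prop:basic}(1) and Proposition \ref{prop:scheme}}
Since $\nabla V$ is odd and $\frac1{2N^2}\sum_{i,j}|v_i-v_j|^2\le|v|_2^2$, Assumption \ref{H1} gives
\begin{equation}\label{eq:diss}
\tfrac1N\langle B(x)-B(y),x-y\rangle\le-\lambda|x-y|_2^2+2K_0.
\end{equation}
Comparing $\nabla V(x_i-x_j)$ with $\nabla V(-x_j)$ also gives
\[
\langle B_i(x),x_i\rangle\le-\lambda|x_i|^2+K|x_i|(1+|x|_2)+2K_0.
\]
Let $\mathrm dO=-O\dd t+\sigma\dd W$ with $O_0=0$, and put $Z=X-O$. Then $\dot Z=B(Z)+E$, where $|E_i|\le K(|O^i|+|O|_2)$. By Young's inequality,
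\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}|Z|_2^2&\le-\lambda|Z|_2^2+K(1+|O|_2^2),\\
\tfrac{\mathrm d}{\mathrm dt}|Z^i|^2&\le-\lambda|Z^i|^2+K(1+|Z|_2^2+|O^i|^2+|O|_2^2).
\end{align*}
Integrating gives \eqref{eq:mom}, with $\kappa=\lambda/4$ and
\[
\Xi^i_t=|O_t^i|+K\Big(\int_0^te^{-\lambda(t-s)/2}\big(1+|O^i_s|^2+|O_s|_2^2\big)\dd s\Big)^{1/2}.
\]
By \eqref{eq:diss}, $\pi^N$ has Gaussian tails. Starting from $\pi^N$ and letting $t\to\infty$ bounds its moments uniformly in $N$.

For the scheme, let $O_{m+1}=(1-h)O_m+\frac\sigma2(\Delta W_m+\Delta W_{m+1})$ with $O_0=0$. Its coordinates are centred Gaussians with variances bounded uniformly in $m$ and $h\le1$. The difference $Z_m=X^{N,h}_{t_m}-O_m$ satisfies $Z_{m+1}=Z_m+h(B(Z_m)+E_m)$, with the same bound on $E_m$. Squaring produces the additional term $h^2|B_i(Z_m)+E_{m,i}|^2$, which is absorbed for $h\le h_0$. The two inequalities above therefore hold with difference quotients in place of derivatives, and summing them proves Proposition \ref{prop:scheme}. \qed

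\subsection{Proof of Proposition \ref{prop:basic}(2) and (3)}
For (2) we use Tanaka's argument \cite{Ta}. Equation \eqref{eq:MV} has a unique solution for any square integrable law of the input $(\xi,W)$ on $\R^d\times C([0,\tau];\R^d)$. By coupling and Gronwall's lemma, the law of the solution is a $\cW_2$-Lipschitz function of the law of the input. The input law $\frac1N\sum_i\delta_{(x^N_i,W^i)}$ produces the empirical measure of the particle paths. By the law of large numbers, this input law converges in probability to the product of $\mu_0$ and the Wiener measure, weakly and with its second moment. This proves (2).

For (3), let $\overline\cW=N^{-1/2}\cW_2$ on $(\R^d)^N$. The Euclidean operator norm of $DB$ is bounded uniformly in $N$. We use three standard inequalities, whose constants depend only on this bound and on the log-Sobolev constant:
\[
\operatorname{Ent}(\nu P_1|\pi)\le K\cW_2(\nu,\pi)^2,\qquad
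\operatorname{Ent}(\nu P_t|\pi)\le e^{-2ct}\operatorname{Ent}(\nu|\pi),\qquad
\cW_2(\nu,\pi)^2\le K\operatorname{Ent}(\nu|\pi).
\]
They are the entropy--cost inequality \cite{BGL}, the decay of entropy, and the theorem of Otto and Villani \cite{OV}. With Gronwall's lemma for $t\le1$, they give $\overline\cW(\nu P_t,\pi)\le Ke^{-ct}\overline\cW(\nu,\pi)$ for all $t\ge0$.

For $\mu\in\mathcal P_2(\R^d)$ put $D(\mu)=\limsup_N\overline\cW(\mu^{\otimes N},\pi^N)$, which is finite by (1). For fixed $t$, synchronous coupling with independent copies of \eqref{eq:MV} gives $\overline\cW(\mu_0^{\otimes N}P_t,\mu_t^{\otimes N})\to0$. Also $\overline\cW(\mu^{\otimes N},\nu^{\otimes N})=\cW_2(\mu,\nu)$. Therefore
\[
D(\mu_t)\le Ke^{-ct}D(\mu_0),\qquad|D(\mu)-D(\nu)|\le\cW_2(\mu,\nu)\le D(\mu)+D(\nu).
\]
So $\mu_t$ is Cauchy as $t\to\infty$, and its limit $\mu^*$ satisfies $D(\mu^*)=0$. It follows that $D=\cW_2(\cdot,\mu^*)$, and the first inequality is Assumption \ref{H2}. In the convex case $-DB\ge\lambda I$, and the Bakry--\'Emery criterion gives a uniform log-Sobolev inequality. \qed

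\end{document}
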